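# Randomization over non-compact groups: sphere packing, polynomial growth and a factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomization test holds its level when transformations are drawn from the Haar measure of a compact group. On a non-compact group, the obvious substitute is Haar measure restricted to a *window*, that is, a compact symmetric neighbourhood of the identity. This work measures the cost of that substitution by the smallest constant by which the p-value must be multiplied to be valid at all levels, for all invariant laws and all statistics. On a unimodular group, this constant is exactly a normalized packing density. For a ball in $\mathbb R^d$, it is $2^d$ times the optimal sphere packing density. A connected or finitely generated group has a Følner sequence of windows along which the constant stays bounded if and only if it has polynomial growth. On a connected non-compact group, the constant is at least $4/3$. If that group is also amenable, then every absolutely continuous sampling measure has worst-case size at least $\min\{2\alpha,1\}$ at every level $\alpha$, and this bound is attained.

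## 1 Introduction

The validity of randomization tests is among the oldest exact results in statistics. Let the law of $X$ be invariant under a compact group $G$ with normalized Haar measure $\mu$. Then, for every statistic $T$, the p-value
$$p_\mu(X)=\mu\{g\in G: T(gX)\ge T(X)\}\tag{1.1}$$
satisfies $P(p_\mu(X)\le\alpha)\le\alpha$. Many useful symmetries, such as stationarity in time or space, are not compact. Kashlak (2022) studies randomization over compact groups and closes by asking about locally compact ones, where it is unclear what a random group element should be. The natural proposal is to draw it uniformly from a large compact set. How much validity survives?

For a probability measure $\mu$ on $G$, define the *worst-case size* and the *correction factor* by
$$s_\mu(\alpha)=\sup P(p_\mu(X)\le\alpha),\qquad C(\mu)=\sup_{0<\alpha\le1}\frac{s_\mu(\alpha)}{\alpha},$$
where the first supremum is over all invariant laws and all statistics. When $\mu$ is Haar measure restricted to $F$ and normalized, the notation is $\mu_F$, $p_F$, $s_F$ and $C(F)$.

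**Example 1.1.** Let $G=\mathbb R^2$ and $F=[-1,1]^2$. Let $X$ be uniform on the torus $[0,L)\times[0,1.2)$, on which $G$ acts by translation. Put $T(x)=x_1$ if $x_2<0.2$ and $T(x)=-1$ otherwise. Then $p_F(x)=0.05$ whenever $x_2<0.2$ and $1\le x_1<L-1$. For large $L$, the nominal 5% test rejects a true hypothesis almost one time in six.

Section 2 computes the correction factor. Theorem 2.1 identifies it with a packing density on every unimodular group. For a disc in the plane it is $2\pi/\sqrt3$, and for a ball in three dimensions its value is equivalent to the Kepler conjecture.

Section 3 treats connected non-compact groups. By Theorem 3.1, no window has a correction factor below $4/3$. If the group is amenable, as the translation and Euclidean motion groups are, then every absolutely continuous $\mu$ has $s_\mu(\alpha)\ge\min\{2\alpha,1\}$, which is sharp.

Section 4 lets the window grow. Amenability might seem to be the right replacement for compactness, as it is for limit theorems (Austern and Orbanz, 2022). Theorem 4.1 shows that it is not enough. Among connected or finitely generated groups, the correction factor diverges along every Følner sequence unless the group has polynomial growth. Theorem 4.2 applies to any finite set of transformations, including permutations: a bounded correction factor forces a fixed proportion of the set into a coset of a finite-by-nilpotent subgroup of controlled size, rank and step.

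It is well known that (1.1) can fail on sets that are not groups (Southworth et al., 2009; Hemerik and Goeman, 2018). The closest earlier result is that of Harris (2020). He finds the sharp factor $(2N+1)/(N+1)$ for the window $\{-N,\dots,N\}$ in $\mathbb Z$, and the sawtooth statistics used below extend his example. Ramdas et al. (2023, Theorem 4) show that a factor of two suffices when $\mu$ is the law of $g_1g_2^{-1}$ for i.i.d. permutations $g_1,g_2$. Theorem 3.1 shows that no absolutely continuous measure improves on their construction on a connected amenable non-compact group. Defining packing density through invariant random packings follows Bowen and Radin (2003). Deducing virtual nilpotence from approximate subgroups follows Hrushovski (2012) and Breuillard et al. (2012).

The bounds below are worst-case bounds, so the law and the statistic may depend on the window. Where only $C(F)$ is bounded below, the offending level may be small; for a window in a discrete group it is $1/|F|$. The bounds also concern the p-value (1.1) only. Tests that recentre the window at random are valid at the price of auxiliary randomness (Besag and Clifford, 1989; Ramdas et al., 2023).

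## 2 Windows and Packings

Throughout, $G$ is a locally compact second countable group with identity $e$ and left Haar measure $m$. If $G$ is discrete, $m$ is counting measure. A *model* consists of a real Borel statistic $T$ and a random element $X$ of a standard Borel $G$-space such that $gX$ has the law of $X$ for every $g$. This is the invariance required by condition C1 of Kashlak (2022). His threshold test rejects if $p_\mu<\alpha$ and only if $p_\mu\le\alpha$, so it has the same correction factor as (1.1).

A random set or field on $G$ is *stationary* if its law is invariant under right translations. The field $T_h=T(hX)$ is an example.

Let $U$ be a symmetric relatively compact neighbourhood of $e$. A set $\Pi\subset G$ is *$U$-separated* if $xy^{-1}\notin U$ for all distinct $x,y\in\Pi$. The number of its points in a given compact set is then bounded by a constant. If $G$ is unimodular and $\Pi$ is stationary, then $E|\Pi\cap B|=\lambda m(B)$ for a constant $\lambda$, the *intensity*. Let $\delta(U)$ be the supremum of the intensities of stationary $U$-separated sets.

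The *mass transport principle* will be used in the following form. Let $G$ be unimodular. Let $M$ be a locally finite measure on pairs $(x,h)$ with $hx^{-1}$ in a fixed compact set, invariant under simultaneous right translation. Then its two marginals agree. Indeed, in the coordinates $(x,hx^{-1})$ it equals $m\otimes\eta$ for a finite measure $\eta$, and both marginals are $\eta(G)m$.

**Theorem 2.1.** *For every window $F$ in a unimodular group,*
$$C(F)=m(F)\,\delta(F).$$
*If the group is discrete, the supremum defining $C(F)$ is attained at $\alpha=1/|F|$.*

*Proof.* Lemma 2.2 below gives $C(F)\ge m(F)\delta(F)$, and Lemma 2.3 gives the reverse inequality. In a discrete group, take $V=\{e\}$ in Lemma 2.2. ∎

**Lemma 2.2.** *Let $V\subset F$ be windows in a unimodular group. Then*
$$s_F\big(m(V)/m(F)\big)\ge m(V)\,\delta(VFV).$$
*Moreover, $\delta(VFV)\to\delta(F)$ as $V$ decreases to $\{e\}$.*

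*Proof.* Let the data be a stationary $VFV$-separated set $\Pi$ of intensity $\lambda$, with the action $g\cdot\Pi=\Pi g^{-1}$. Put $T(\Pi)=\mathbf 1[\Pi\cap V\ne\emptyset]$, so that $T(g\cdot\Pi)=\mathbf 1[g\in V\Pi]$. Since $V$ contains at most one point of $\Pi$, the event $T(\Pi)=1$ has probability $\lambda m(V)$.

On this event, let $x$ be the point of $\Pi\cap V$. If $y\in\Pi$ and $Vy$ meets $F$, then $yx^{-1}\in VFV$, so $y=x$. Hence $p_F(\Pi)\le m(Vx)/m(F)=m(V)/m(F)$, which proves the first claim.

Clearly $\delta(VFV)\le\delta(F)$. Conversely, take a stationary $F$-separated set and delete each point $x$ that has another point in $VFVx$. What remains is stationary and $VFV$-separated. The compact sets $VFVx$ decrease to $Fx$, so each point survives once $V$ is small. Monotone convergence gives the second claim. ∎

**Lemma 2.3.** *For every window $F$ in a unimodular group, every model and every $\alpha>0$,*
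$$P(p_F(X)\le\alpha)\le\alpha\, m(F)\,\delta(F).$$

*Proof.* The p-values of the statistics $\lfloor k\arctan T\rfloor$ converge pointwise to that of $T$ as $k\to\infty$. By Fatou's lemma, applied at levels slightly above $\alpha$, it suffices to treat a statistic with finitely many values $t_1<\dots<t_r$. Put
$$A_j=\{h\in G: p_F(hX)\le\alpha,\ T_h=t_j\}.$$

An $F$-separated set $\Pi$ is built in stages $j=1,\dots,r$, starting from the empty set. Stage $j$ consists of infinitely many rounds. In each round, draw an independent Poisson process with intensity measure $m$. Add to $\Pi$ each of its points $x$ that lies in $A_j\setminus F\Pi$ and has no other point of that process in $Fx$.

The expected number of points that a round adds in a compact set $B$ is
$$\exp(-m(F))\,E\,m\big((B\cap A_j)\setminus F\Pi\big).$$
These numbers have a finite sum, so they tend to zero. After stage $j$, therefore, almost every $h\in A_j$ lies in $Fx$ for some $x\in\Pi$ with $T_x\le T_h$. The construction commutes with right translations, so $\Pi$ and the field $(T_h)$ are jointly stationary.

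Now consider the measure
$$M(B\times B')=E\sum_{x\in\Pi\cap B}m\{h\in B'\cap Fx: T_h\ge T_x\}.$$
By the covering property just proved, its second marginal is at least $P(p_F(X)\le\alpha)\,m$. Each $x\in\Pi$ contributes total mass $m(F)p_F(xX)\le\alpha m(F)$, so its first marginal is at most $\alpha m(F)\delta(F)\,m$. Mass transport completes the proof. ∎

**Corollary 2.4.** *Let $F\subset\mathbb R^d$ be an origin-symmetric convex body, and let $\Delta(F)$ be the optimal density of a packing by its translates. Then*
$$\frac{2^d\Delta(F)\,\alpha}{(1+2\alpha^{1/d})^d}\le s_F(\alpha)\le2^d\Delta(F)\,\alpha .$$
*In particular, $C(F)=\lim_{\alpha\to0}s_F(\alpha)/\alpha=2^d\Delta(F)$.*

*Proof.* A set is $F$-separated exactly when the translates of $F/2$ centred at its points are disjoint. Counting points in large cubes gives $m(F/2)\delta(F)\le\Delta(F)$. Nearly optimal periodic packings, slightly dilated and uniformly shifted, give equality. Apply Lemma 2.3, and then Lemma 2.2 with $V=\alpha^{1/d}F$, using $\delta(tF)=t^{-d}\delta(F)$. ∎

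### 2.1 Remark on Window Selection

If $G$ is compact and $F=G$, a separated set has at most one point, and Theorem 2.1 returns the classical value $C(G)=1$.

Among convex windows in $\mathbb R^d$, the best are those that pack worst. The cube has the largest possible factor, $2^d$. For Euclidean balls, the theorems of Thue, Hales (2005) and Viazovska (2017) give the following values.

| $d$ | 1 | 2 | 3 | 8 |
|---|---|---|---|---|
| $C(F)$ | $2$ | $2\pi/\sqrt3\approx3.63$ | $4\sqrt2\,\pi/3\approx5.92$ | $2\pi^4/3\approx64.9$ |

In all dimensions, the packings of Klartag (2025) show that the factor of a ball is at least a constant multiple of $d^2$.

## 3 Connected groups

Lemma 2.2 uses small levels and uniform weights. On a connected amenable group, a loss occurs at every level and for every density.

**Theorem 3.1.** *Let $G$ be connected and non-compact.*

*(a) If $G$ is amenable and $\mu$ is absolutely continuous, then*
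$$s_\mu(\alpha)\ge\min\{2\alpha,1\}\qquad\text{for all }\alpha\in(0,1].$$
*Equality holds when $\mu$ is also the law of $g_1g_2^{-1}$ for i.i.d. $g_1,g_2$.*

*(b) Whether or not $G$ is amenable, every window satisfies $C(F)\ge4/3$.*

The following lemma drives part (a) and is used again in Section 4. It first builds a statistic that is almost always at or above the median of its transformed values. It then hides that statistic outside a fine random set of density nearly $2\alpha$.

**Lemma 3.2.** *Let any group $G$ act on a standard Borel space $Y$ preserving a probability measure $\nu$. Let $c:G\times Y\to\mathbb R$ and $\ell:G\to[0,\infty)$ be Borel, with*
$$c(gh,y)=c(g,hy)+c(h,y),\qquad |c(g,y)|\le\ell(g).$$
*For $(g,y)$ drawn from $\mu\otimes\nu$, let $\kappa$ be the expected mass of the largest atom of the conditional law of $c(g,y)$ given $(y,gy)$. Then*
$$s_\mu(\alpha)\ge\min\{2\alpha,1\}-5\kappa^{1/4}.$$

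*Proof.* The first step is to find, for each $\varepsilon>0$, a model with bounded $T$ such that
$$E\big(p_\mu(X)-\tfrac12\big)_+\le\kappa+3\varepsilon.\tag{3.1}$$
By dominated convergence, there are $\eta>0$ and then $r>0$ with
$$E\sup_tP\big(t\le c(g,y)\le t+\eta\mid y,gy\big)\le\kappa+\varepsilon,\qquad E\min\{1,2r\ell(g)/\eta\}\le\varepsilon.\tag{3.2}$$

For a bounded Borel function $f$ on $Y$, let $\mathcal Mf(y)$ be the smallest median of $c(g,y)+f(gy)$ under $g\sim\mu$. This is again bounded and Borel. The map $\mathcal M$ is monotone and commutes with adding constants, so it is 1-Lipschitz in the supremum norm. The contraction principle gives an $f$ with $\mathcal Mf=(1+r)f$. The function
$$c'(g,y)=c(g,y)+f(gy)-f(y)$$
satisfies the same cocycle identity as $c$, and $rf(y)$ is a median of $c'(\cdot,y)$.

For $\theta\in[0,\eta]$, put $\sigma(y)=1$ if $rf(y)\le\theta$ and $\sigma(y)=-1$ otherwise. In the first case the median is at most $\eta$, and in the second it is positive. In both cases,
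$$\mu\{g:\sigma(y)c'(g,y)\ge0\}\le\tfrac12+\mu\{g:0\le c'(g,y)\le\eta\}.\tag{3.3}$$
Since $c'-c$ is a function of $(y,gy)$, the last term has mean at most $\kappa+\varepsilon$ by (3.2).

Call $(g,y)$ *bad* if $\sigma(gy)\ne\sigma(y)$ and $\sigma(y)c'(g,y)<0$. For a bad pair, $\theta$ lies between $rf(y)$ and $rf(gy)$, and
$$0<\sigma(y)\big(f(gy)-f(y)\big)<-\sigma(y)c(g,y)\le\ell(g).$$
Hence $|\theta-rf(y)|\le r\ell(g)$. Averaging over $\theta\in[0,\eta]$ and using (3.2) gives a $\theta$ for which bad pairs have probability at most $\varepsilon$.

Let $X=(y,z)$ with $z$ independent of $y$ and uniform on $[0,L)$, and set
$$g(y,z)=\big(gy,\ z+c'(g,y)\bmod L\big),\qquad T(y,z)=\sigma(y)z.$$
This is a model. For large $L$, the event $z+c'(g,y)\notin[0,L)$ has probability at most $\varepsilon$. Outside this event and the bad pairs, $T(gX)\ge T(X)$ implies $\sigma(y)c'(g,y)\ge0$. Thus (3.3) gives (3.1).

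For the second step, fix $\gamma>\kappa+\sqrt\kappa$ and put $\rho=\min\{2\alpha,1\}-2\sqrt\gamma$. The aim is to show $s_\mu(\alpha)\ge\rho-\sqrt\gamma$, so assume $\rho>0$. Let $V$ be a window. Take a Poisson process independent of $X$ whose intensity measure is a multiple of right Haar measure, and let $\xi_g$ indicate that it meets $Vg$. Choose the multiple so that $E\xi_g=\rho$.

Adjoin this process to the data. Use the statistic that equals $T(X)$ if $\xi_e=1$ and $\inf T-1$ otherwise. When $\xi_e=1$, its p-value is
$$q=\int\xi_g\,\mathbf 1[T(gX)\ge T(X)]\,d\mu(g).$$
The variables $\xi_g$ and $\xi_h$ are independent when $Vg$ and $Vh$ are disjoint, so
$$E\big(q-\rho\,p_\mu(X)\big)^2\le(\mu\otimes\mu)\{(g,h):Vg\cap Vh\ne\emptyset\}.$$
As $V$ shrinks, the right side tends to $\sum_g\mu(\{g\})^2$. This is at most $\kappa$, because every atom of $\mu$ has mass at most $\kappa$.

For small $\varepsilon$ and $V$, it follows that $E(q-\rho/2)_+\le\gamma$. Since $\alpha-\rho/2\ge\sqrt\gamma$, Markov's inequality gives $P(q>\alpha)\le\sqrt\gamma$. Hence $s_\mu(\alpha)\ge\rho-\sqrt\gamma$. Letting $\gamma$ decrease to $\kappa+\sqrt\kappa\le2\sqrt\kappa$ finishes the proof. ∎

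### 3.1 The amenable case

*Proof of Theorem 3.1(a).* First, $G$ has a quotient $\mathbb R^d\rtimes H$ with $d\ge1$ and $H$ compact. To see this, use the Gleason–Yamabe theorem to divide by a compact normal subgroup and make $G$ a Lie group. Amenability then means that the solvable radical $R_0$ is cocompact (Paterson, 1988, Chapter 3).

Let $R_{j+1}$ be the closure of $[R_j,R_j]$. These subgroups are connected, normal in $G$ and eventually trivial. For the last $j$ with $G/R_j$ compact, $R_j/R_{j+1}$ is the product of a torus and some $\mathbb R^d$ with $d\ge1$. Dividing $G$ by $R_{j+1}$ and by the torus leaves a cocompact normal subgroup $\mathbb R^d$. Such an extension splits (Iwasawa, 1949).

Write $(b,k)$ for the image of $g$ in $\mathbb R^d\rtimes H$. Take $Y=H$ with Haar measure and $gy=ky$, and let $c(g,y)$ be the first coordinate of $(ky)^{-1}b$. This satisfies the cocycle identity and is bounded by a constant times $\|b\|$. Conditioning on $(y,gy)$ amounts to conditioning on $(y,k)$. The image of $\mu$ is absolutely continuous, so $b$ has a conditional density. Thus $\kappa=0$, and Lemma 3.2 gives the lower bound.

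The matching upper bound is that of Ramdas et al. (2023), and a short proof for general groups follows. Let $g=g_1g_2^{-1}$ be independent of $X$, and put $A=\{p_\mu\le\alpha\}$. The variable $Z=g_2^{-1}X$ is independent of $(g_1,g_2)$. Hence $X=g_2Z$ and $gX=g_1Z$ are conditionally i.i.d. given $Z$, and
$$P(X\in A)^2\le P(X\in A,\,gX\in A)\le2P\big(X\in A,\,T(gX)\ge T(X)\big)\le2\alpha P(X\in A).$$
∎

### 3.2 The general case

The next proof combines an exchange argument of Fajtlowicz (1978) with an inequality of Kemperman (1964). The latter states that, in a connected non-compact unimodular group, the product $AB$ of nonempty Borel sets has inner measure at least $m(A)+m(B)$.

*Proof of Theorem 3.1(b).* If $G$ is not unimodular, the logarithm of the modular function makes $\mathbb R$ a quotient of $G$. The preceding proof then gives $C(F)\ge2$.

Let $G$ be unimodular, and let $U\supset F$ be open, symmetric and relatively compact. As $U$ is open, the $U$-separated sets form a compact space in the vague topology. Some stationary $U$-separated set $\Pi$ therefore has intensity $\delta(U)$.

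Almost surely, no modification of $\Pi$ inside a compact set keeps it separated and increases its number of points there. Otherwise this would be possible with positive probability inside one fixed compact set $B$. Thin an independent Poisson process to a stationary set of points $z$, of positive intensity, for which the sets $UBz$ are disjoint. Improve $\Pi$ in each $Bz$ where this is possible, by applying a fixed measurable rule to $\Pi z^{-1}$. The result is stationary and $U$-separated. By mass transport its intensity exceeds $\delta(U)$, a contradiction.

Two facts follow. First, $U\Pi=G$, since otherwise a point could be added. Second, for $x\in\Pi$, the set $D_x=Ux\setminus U(\Pi\setminus\{x\})$ satisfies $D_xD_x^{-1}\subset U$, since otherwise $x$ could be replaced by two points. Kemperman's inequality gives $m(D_x)\le m(U)/2$.

The count $N=|\Pi\cap U|$ is at least one, and it equals one exactly when $e$ lies in some $D_x$. By mass transport, $P(N=1)\le m(U)\delta(U)/2$. Therefore
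$$m(U)\delta(U)=EN\ge2-P(N=1)\ge2-\tfrac12m(U)\delta(U),$$
and $\delta(F)\ge\delta(U)\ge4/(3m(U))$. Let $m(U)$ decrease to $m(F)$ and apply Theorem 2.1. ∎

## 4 Følner sequences and polynomial growth

Windows $F_n$ form a *Følner sequence* if $m(sF_n\setminus F_n)/m(F_n)\to0$ for every $s\in G$. A group with such a sequence is amenable. A group generated by a window $S$ has *polynomial growth* if $m(S^n)$ is bounded by a polynomial in $n$. In that case $G$ is unimodular, and $m(S^n)/n^d$ has a finite positive limit for some integer $d$, the *degree* (Breuillard, 2014, Theorem 1.1). Finitely generated groups carry the discrete topology.

**Theorem 4.1.** *Let $G$ be non-compact and either connected or finitely generated.*

*(a) If $G$ does not have polynomial growth, then $C(F_n)\to\infty$ along every Følner sequence of windows.*

*(b) If $G$ has polynomial growth, then $\liminf_n s_{F_n}(\alpha)\ge\min\{2\alpha,1\}$ for every Følner sequence of windows and every $\alpha\in(0,1]$.*

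*(c) If $G$ has polynomial growth of degree $d$, then $S^{2n}$ is a Følner sequence and $\limsup_nC(S^{2n})\le2^d$.*

Thus $\liminf_nC(F_n)\ge2$ on all of these groups, and the constant is attained when $d=1$. Part (a) applies, for example, to the lamplighter group and to every connected solvable group of exponential growth.

**Theorem 4.2.** *For each $K$ there is an $M$ with the following property. Let $F$ be a nonempty finite subset of a countable discrete group $G$, not necessarily symmetric, with $C(F)\le K$. Then there are subgroups $H\lhd N\le G$ such that $|H|\le M|F|$, the group $N/H$ is nilpotent of rank and step at most $M$, and some left coset of $N$ contains at least $|F|/M$ elements of $F$.*

A *$K$-approximate group* is an open symmetric relatively compact set $A\ni e$ such that $A^2$ is covered by $K$ left translates of $A$. Two published results about these sets are needed.

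- **Tao (2008, Section 5).** Let $G$ be unimodular, and let $U$ be nonempty, open and relatively compact with $\int(\mathbf 1_U*\mathbf 1_U)^2dm\ge m(U)^3/K$. Then, for some $K'$ depending only on $K$, there are a $K'$-approximate group $A$ and a $g\in G$ with
$$m(A)\le K'm(U),\qquad m(U\cap gA)\ge m(U)/K'.\tag{4.1}$$

- **Breuillard et al. (2012, Theorem 1.6).** For a finite $K$-approximate group $A$, there are subgroups $H\lhd N$ such that $H\subset A^4$, the group $N/H$ is nilpotent of rank and step $O_K(1)$, and $O_K(1)$ left cosets of $N$ cover $A$.

The following lemma links these results to packings. Its proof is a stationary version of the greedy bounds for graphs with few triangles (Ajtai et al., 1980; Shearer, 1983).

**Lemma 4.3.** *Let $G$ be unimodular, and let $U\ni e$ be open, symmetric and relatively compact with $m(U)\delta(U)\le K$. Then (4.1) holds for some $g$ and some $K'$-approximate group $A$, where $K'$ depends only on $K$.*

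*Proof.* Rescale $m$ so that $m(U)=1$, and put
$$\tau=\int_U\mathbf 1_U*\mathbf 1_U\,dm=\int_Um(U\cap Us)\,dm(s).$$
The Cauchy–Schwarz inequality gives $\int(\mathbf 1_U*\mathbf 1_U)^2dm\ge\tau^2$. By Tao's theorem, it suffices to show $\tau\ge\frac34\exp(-6K)$. Assume $\tau<3/4$.

Let points arrive according to a Poisson process on $G\times[0,\infty)$ with intensity measure $m\otimes dt$. Initially all of $G$ is free. A point arriving at a free location $x$ is accepted, and then $Ux$ ceases to be free. This is well defined, since the expected number of chains of $k$ neighbouring arrivals, running backwards from time $t$ and starting in a given compact set, is $O(t^k/k!)$. The accepted points form a stationary $U$-separated set.

Let $W_t$ be the free set at time $t$, and put
$$\phi_t(x)=m(W_t\cap Ux),\qquad u(t)=P(e\in W_t),\qquad v(t)=\int_UP(e,s\in W_t)\,dm(s).$$
Then $v(t)=E[\phi_t(e);\,e\in W_t]$. A free location $x$ is removed at rate $\phi_t(x)$, so $u'=-v$. A free pair $\{e,s\}$ is broken at rate
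$$m\big(W_t\cap(U\cup Us)\big)\ge\phi_t(e)+\phi_t(s)-m(U\cap Us).$$
Integrate over $s\in U$. By stationarity and the substitution $s\mapsto s^{-1}$, the first two terms contribute equally. Hence, for almost every $t$,
$$v'\le-2E[\phi_t(e)^2;\,e\in W_t]+\tau\le-2v^2/u+\tau.$$
Since $u(t)\ge\exp(-t)$, the function $w=1/u$ is finite. It satisfies $w(0)=w'(0)=1$ and
$$w''=v'/u^2+2v^2/u^3\le\tau w^2.$$

Define $t_0$ by $(1+t_0)^3=3/(4\tau)$. If $t\le t_0$ and the bound $w(r)\le2(1+r)$ holds on $[0,t]$, then integration gives $w'\le2$ there, and so $w(t)\le1+2t$. By continuity, the bound holds on all of $[0,t_0]$. The accepted set has intensity $\int_0^\infty u\,dt$, and therefore
$$K\ge\int_0^{t_0}\frac{dt}{2(1+t)}=\frac16\log\frac3{4\tau}.$$
∎

One consequence of the Følner property is used repeatedly. If a Borel set $D$ has disjoint translates $s_1D,\dots,s_kD$, then
$$\mu_F(D)\le\frac1k+\max_i\frac{m(s_iF\setminus F)}{m(F)}.\tag{4.2}$$
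This follows by summing $m(F\cap s_iD)\ge m(F\cap D)-m(s_iF\setminus F)$ over $i$.

*Proof of Theorem 4.1(c).* Since $m(S^{n+1})/m(S^n)\to1$, the sequence is Følner. An $S^{2n}$-separated set has at most one point in $S^n$. Theorem 2.1 then gives $C(S^{2n})\le m(S^{2n})/m(S^n)\to2^d$. ∎

### 4.1 The finitely generated case

*Proof of Theorem 4.2.* Put $U=F\cup F^{-1}\cup\{e\}$. Then $p_F\le3p_U$, so $C(U)\le3K$. Theorem 2.1 and Lemma 4.3 give an approximate group $A$ satisfying (4.1).

Apply the theorem of Breuillard, Green and Tao to $A$. It yields $H\lhd N$ with $|H|\le|A^4|\le K'^4|U|$. It also yields a left coset of $N$ containing at least $|U|/M_0$ elements of $U$, where $M_0$ depends only on $K$.

This coset contains at least $|F|/(3M_0)$ elements of one of $F$, $F^{-1}$ and $\{e\}$. In the first case the proof is complete. In the second, invert the coset, which gives a left coset of a conjugate of $N$. In the third, $|F|\le3M_0$ and trivial subgroups suffice. ∎

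*Proof of Theorem 4.1(a) and (b) for finitely generated $G$.* Let $N$ be a subgroup of infinite index. The Schreier graph of $G/N$ is infinite and connected, so $S^k$ moves any coset $gN$ to at least $k$ distinct cosets. As $S^k$ is finite, (4.2) gives
$$\beta_n:=\sup\{\mu_{F_n}(gN):g\in G,\ [G:N]=\infty\}\to0.$$

Suppose that $C(F_n)\le K$ for infinitely many $n$. Take one such $n$ with $\beta_n<1/M$. The subgroup $N$ of Theorem 4.2 must then have finite index. The centralizer of $H$ in $N$ also has finite index, and it is nilpotent because it is a central extension of a nilpotent group. Thus $G$ is virtually nilpotent and has polynomial growth. This proves (a).

For (b), a finitely generated group of polynomial growth is virtually nilpotent (Gromov, 1981). As $G$ is infinite, some subgroup $G_0$ of finite index admits a surjective homomorphism $\chi:G_0\to\mathbb Z$. Let $Y=G/G_0$ with the uniform measure, choose coset representatives $a_y$, and put
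$$c(g,y)=\chi(a_{gy}^{-1}ga_y).$$
This is a cocycle. Each set $\{g:gy=y',\ c(g,y)=t\}$ with $t\in\mathbb Z$ is a left coset of $a_y(\ker\chi)a_y^{-1}$, which has infinite index. Lemma 3.2 therefore applies to $\mu_{F_n}$ with $\kappa\le|Y|\beta_n\to0$. ∎

### 4.2 The connected case

*Proof of Theorem 4.1(a) and (b) for connected $G$.* Part (b) is contained in Theorem 3.1(a). For (a), note that every nonzero continuous homomorphism $\chi:G\to\mathbb R$ and every $R>0$ satisfy
$$\sup_t\mu_{F_n}\{g:|\chi(g)-t|\le R\}\to0.\tag{4.3}$$
This follows from (4.2), applied to the powers of an element $s$ with $\chi(s)>2R$.

Suppose first that $G$ is not unimodular. Then there is such a $\chi$ with $m(D^{-1})=\int_D\exp(\chi)\,dm$ for all Borel $D$. Symmetry of $F_n$ and (4.3) give
$$\mu_{F_n}\{\chi\ge0\}=\int_{\{\chi\le0\}}\exp(\chi)\,d\mu_{F_n}\to0.$$
Let $X$ be uniform on $[0,L)$, with $gz=z+\chi(g)\bmod L$ and $T(z)=z$. With probability tending to one as $L\to\infty$, the p-value equals $\mu_{F_n}\{\chi\ge0\}$. Hence, for each $\alpha$, $s_{F_n}(\alpha)=1$ for all large $n$, and $C(F_n)\to\infty$.

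Now let $G$ be unimodular and not of polynomial growth. Let $\bar G$ be a Lie quotient with compact kernel, and let $\mathfrak g$ be its Lie algebra. A connected Lie group has polynomial growth if and only if all eigenvalues of all the maps $\operatorname{Ad}(g)$ have modulus one (Guivarc'h, 1973; Jenkins, 1973). So some $\operatorname{Ad}(g)$ has an eigenvalue of another modulus on some irreducible subquotient of $\mathfrak g$.

On this subquotient, the radical acts through the commutant, which is a real division algebra. The Levi factor is compact by amenability. All eigenvalues of $\operatorname{Ad}(g)$ on the subquotient therefore have the same modulus. It follows that there is an ideal $\mathfrak n\subset\mathfrak g$ for which
$$\chi(g)=\log\big|\det\operatorname{Ad}(g)|_{\mathfrak n}\big|$$
is not identically zero.

Let $N$ be the closure of the connected normal subgroup with Lie algebra $\mathfrak n$. By continuity, $N$ acts trivially on $\mathfrak g/\mathfrak n$, so $[\mathfrak g,\operatorname{Lie}N]\subset\mathfrak n$. Hence $\bar G$ acts trivially on $\operatorname{Lie}N/\mathfrak n$, and conjugation by $g$ multiplies left Haar measure on $N$ by $\exp(\chi(g))$.

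Let $A$ be any $K'$-approximate group in $\bar G$. The set $A^2\cap N$ has finite positive Haar measure in $N$. Since $K'^3$ left translates of $A$ cover $A^4$, the set $A^4\cap N$ is covered by $K'^3$ left translates of $A^2\cap N$ within $N$. For $a\in A$,
$$a(A^2\cap N)a^{-1}\subset A^4\cap N.$$
Comparing measures and using $A=A^{-1}$ gives $|\chi|\le3\log K'$ on $A$. Approximate groups in $G$ project to approximate groups in $\bar G$, so the same bound holds for them when $\chi$ is lifted to $G$.

Finally, suppose that $C(F_n)\le K$ along a subsequence. Choose open symmetric relatively compact sets $U_n\supset F_n$ with $m(U_n)\le(1+1/n)m(F_n)$. Theorem 2.1 gives $m(U_n)\delta(U_n)\le2K$. By Lemma 4.3, there are $K'$-approximate groups $A_n$ and elements $g_n$ with
$$\mu_{F_n}(g_nA_n)\ge1/K'-1/n.$$
On $g_nA_n$, the function $\chi$ stays within $3\log K'$ of $\chi(g_n)$. This contradicts (4.3). ∎

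## 5 Discussion

Restricting Haar measure to a window does not carry the validity of randomization tests over to any connected non-compact group. For connected or finitely generated non-compact groups, passing to the limit along a Følner sequence does not restore it. The correction factor stays asymptotically at least two, and it can be kept bounded only under polynomial growth. The divergence is caused by the uniform weights, since the law of $g_1g_2^{-1}$ has a correction factor of at most two on every group.

Three questions are left open. The first is whether $4/3$ can be replaced by $2$ in Theorem 3.1(b). By Theorem 2.1, this asks for a Minkowski–Hlawka type packing bound on every connected non-compact unimodular group. The second is whether Theorem 4.1 holds for all non-compact compactly generated groups. The third is how small $C(F)$ can be in $\mathbb R^d$ when the window need not be convex.
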